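# Predictive Coding Bounds from a Single Density Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a latent space for control without a decoder requires a guarantee that the encoder keeps what is needed to predict the next observation. Shu et al. (2020) gave such a guarantee: the predictive suboptimality of an encoder is at most a mutual information gap. We prove this theorem by one cancellation, directly from the definition of mutual information. The proof needs no partition function or entropy calculation, and it applies to arbitrary distributions whenever the gap is defined. A separate argument shows that the bound is an equality and, when finite, is attained by a unique predictor. We also show that the companion bound on latent consistency fails as printed, and we give a short proof of a corrected version.

## 1. Introduction

Learning Controllable Embedding (LCE) methods control a system observed through high-dimensional inputs by encoding the observations and planning with a latent dynamics model. Earlier methods, such as that of Levine et al. (2020), train the encoder by decoding a prediction of the next observation. Shu et al. (2020) replaced the decoder with predictive coding.

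The main theoretical result behind this replacement is their Lemma 1, which is the result announced in their abstract. It bounds the best prediction loss available through an encoder by the mutual information that the encoder discards. Their proof builds an unnormalized predictor from a backward conditional distribution and normalizes it. It then computes the log-likelihood and converts this to a divergence using two entropies.

This paper makes three contributions.

1. We prove the bound at full strength without those intermediate steps (Theorem 1). The whole proof is Appendix A.1, and it uses no other result of this paper.
2. We show that the bound is exact and that the optimal predictor is unique (Theorem 2).
3. We examine their other numbered result, Lemma 2, and give a counterexample and a corrected bound (Proposition 3).

The simplification in item 1 is modest, because the original proof is already short. The predictor is the same as theirs, as Theorem 2 shows it must be. On finite alphabets the cancellation is that of Dhillon et al. (2003), and we claim no improvement on their calculation in that case. For the full statement we know of no shorter proof.

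## 2. Background

We consider observations $x_t\in\mathcal X$, actions $u_t\in\mathcal U$, Markov dynamics $p(x_{t+1}\mid x_t,u_t)$, and a latent space $\mathcal Z$. All spaces are standard Borel and all maps are measurable. The triple $(X_t,U_t,X_{t+1})$ is drawn from the data distribution.

Densities on $\mathcal X$ refer to any fixed $\sigma$-finite measure $\nu$ for which $X_{t+1}$ has a density. The usual choices are Lebesgue measure and counting measure. The law of $X_{t+1}$ is always a valid choice, so this is no restriction.

For random variables $A$ and $B$, the *density ratio* and the *mutual information* are

$$
w=\frac{dP_{AB}}{d(P_A\otimes P_B)},\qquad I(A;B)=\mathbb E\ln w(A,B). \tag{1}
$$

If the derivative does not exist, then $I(A;B)=\infty$. In elementary notation, $w(a,b)=p(b\mid a)/p(b)$. In general, $w(a,\cdot)$ is the conditional density of $B$ given $A=a$ with respect to $P_B$, so

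$$
\mathbb E\,w(a,B)=1. \tag{2}
$$

We make (2) hold for every $a$ by setting $w(a,\cdot)=1$ on the exceptional null set.

## 3. Information-Theoretic Guarantees for LCE

### 3.1. Predictive Suboptimality and the Information Gap

Fix a deterministic encoder $E:\mathcal X\to\mathcal Z$. We abbreviate the input, the target, and their codes by

$$
X=(X_t,U_t),\quad Y=X_{t+1},\quad A=e(X)=(E(X_t),U_t),\quad B=f(Y)=E(X_{t+1}).
$$

**Definition 1** (Shu et al., 2020). A predictor is *admissible* if it is a conditional density of the form

$$
q(y\mid x)\propto\psi_1(y)\,\psi_2(e(x),f(y))
$$

for non-negative functions $\psi_1,\psi_2$. Its loss is

$$
\ell(q)=\mathbb E\,D_{\rm KL}\big(p(\cdot\mid X)\,\|\,q(\cdot\mid X)\big).
$$

The *predictive suboptimality* $\ell^*_{\rm pred}(E)$ is the infimum of $\ell(q)$ over admissible $q$.

The gap $I(X;Y)-I(A;B)$ is defined exactly when $I(A;B)<\infty$, since otherwise data processing makes both terms infinite. The following is Lemma 1 of Shu et al. (proof in Appendix A.1).

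**Theorem 1.** *Whenever the gap is defined,*

$$
\ell^*_{\rm pred}(E)\le I(X_{t+1};X_t,U_t)-I\big(E(X_{t+1});E(X_t),U_t\big).
$$

The idea is that predicting $Y$ by its marginal costs $I(X;Y)$. Multiplying that prediction by the density ratio of the codes keeps it normalized, by (2), and lowers its loss by $I(A;B)$, by (1). The resulting predictor is

$$
q^*(y\mid x)=p(y)\,w(e(x),f(y)). \tag{3}
$$

Avoiding entropies also removes an implicit finiteness assumption. Suppose each observation consists of a persistent fair bit together with fresh integer-valued noise of infinite entropy, and the action is constant. Then $I(X;Y)=\ln 2$ and our proof applies, whereas $H(Y)-H(Y\mid X)$ reads $\infty-\infty$.

No other choice of $\psi_1$ and $\psi_2$ does better (proof in Appendix A.2).

**Theorem 2.** *The inequality in Theorem 1 is an equality. If the gap is finite, then $q^*$ is the only admissible minimizer, up to $P_X\otimes\nu$-null sets.*

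When $I(X;Y)$ is finite, maximizing the latent mutual information is therefore the same problem as minimizing predictive suboptimality, over any class of encoders.

### 3.2. Consistency of the Latent Dynamics

Now let $E(\cdot\mid x)$ be a possibly stochastic encoder, $F(\cdot\mid z,u)$ a latent dynamics model, and $\bar c(z,u)\in[0,c_{\max}]$ a latent cost. Fix $x_0$ and a control sequence $U=(u_0,\dots,u_{T-1})$. We compare two laws for the latent state at time $t$:

- $\mu_t$ is obtained by running the true dynamics for $t$ steps and then encoding.
- $\hat\mu_t$ is obtained by encoding $x_0$ and then running $F$ for $t$ steps.

The problems that Shu et al. call (SOC1-E) and (SOC2) minimize, respectively,

$$
J_1(U)=\sum_{t<T}\int\bar c(z,u_t)\,\mu_t(dz),\qquad
J_2(U)=\sum_{t<T}\int\bar c(z,u_t)\,\hat\mu_t(dz).
$$

Let $U_1^*$ and $U_2^*$ be minimizers. Write $(F\circ E)(\cdot\mid x,u)=\int F(\cdot\mid z,u)\,E(dz\mid x)$, and define the one-step consistency loss

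$$
k(x,u)=\mathbb E_{x'\sim p(\cdot\mid x,u)}\,D_{\rm KL}\big(E(\cdot\mid x')\,\|\,(F\circ E)(\cdot\mid x,u)\big).
$$

Let $R_C$ be the average of $k$ over data collected with uniformly random actions, and let $\overline U$ be the Lebesgue measure of $\mathcal U$. Their Lemma 2 asserts that

$$
J_1(U_2^*)-J_1(U_1^*)\le 2T^2c_{\max}\overline U\sqrt{2R_C}. \tag{4}
$$

This fails without a further hypothesis, even for smooth Gaussian models (Appendix A.4). The planner can select an action from a set of very small measure on which $F$ is wrong.

A valid bound measures the loss along the plans being compared. Let

$$
R(U)=\frac1T\sum_{t<T}\mathbb E\,k(x_t,u_t),
$$

where $x_t$ follows the true dynamics under $U$. The following is proved in Appendix A.3.

**Proposition 3.** *For every $E$ and $F$,*

$$
J_1(U_2^*)-J_1(U_1^*)\le\frac{T^2c_{\max}}{\sqrt6}\Big(\sqrt{R(U_1^*)}+\sqrt{R(U_2^*)}\Big).
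$$

*In particular, if $R(U_i^*)\le\overline U^{\,2}R_C$ for $i=1,2$, then (4) holds with its right side divided by $\sqrt{12}$.*

The extra hypothesis justifies replacing an average along a plan by an average over the data. The original proof makes this replacement unconditionally.

## 4. Related Work

**LCE Approaches.** Definition 1, Theorem 1, and the strategy of exhibiting a predictor are due to Shu et al. (2020). After normalization and Bayes' rule, their predictor equals (3). Their consistency analysis builds on Levine et al. (2020).

Proposition 3 is a form of the simulation lemma of Kearns and Singh (2002). Its proof uses the same inequalities as Shu et al., arranged as the standard recursion on marginal laws (see Lobel and Parr, 2024). You et al. (2026) observe that a data-averaged error cannot control a planner that leaves the support of the data. Our counterexample shows this effect for (4), with the planned action inside the support.

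**Information-Theoretic Approaches.** The closest earlier calculation is that of Dhillon et al. (2003). For finite tables, they show that the gap equals the divergence from $p(x,y)$ to $p(a,b)\,p(x\mid a)\,p(y\mid b)$, whose conditional is (3). Brown et al. (1992) make a related calculation for class-based language models.

The optimality of this product form for finite tables is also known (Banerjee et al., 2007), and is an instance of information projection (Csiszár, 1975). Theorem 2 gives a direct proof for the class in Definition 1 on general spaces.

Multiplying a marginal by a critic, using a self-normalized density ratio, and linearizing the logarithm are standard in variational bounds on mutual information (Poole et al., 2019). Oko et al. (2025) and Lin and Mei (2025) study information loss as a measure of approximate sufficiency. The former identify it with a prediction divergence when only one variable is encoded.

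## 5. Conclusion

The predictive coding bound follows from two facts about the density ratio of the codes: it averages to one, and its expected logarithm is their mutual information. The bound is exact, so the information gap fully determines predictive suboptimality. A guarantee for control also requires the latent model to be accurate along the plans being compared, which uniform sampling of continuous actions does not ensure.

---

# Supplementary Materials

## A. Proofs for Section 3

The arguments in A.1 and A.2 hold for any pair $(X,Y)$ and any codes $A=e(X)$, $B=f(Y)$ with $I(A;B)<\infty$.

### A.1. Proof of Theorem 1

If $I(X;Y)=\infty$, there is nothing to prove. Otherwise both density ratios, $p(y\mid x)/p(y)$ and $w(a,b)$, exist and have integrable logarithms.

Take $\psi_1(y)=p(y)$ and $\psi_2=w$. Their product $q^*$ is already normalized, because its integral over $y$ is $\mathbb E\,w(e(x),B)=1$ by (2). Hence

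$$
\ell^*_{\rm pred}(E)\le\ell(q^*)
=\mathbb E\left[\ln\frac{p(Y\mid X)}{p(Y)}-\ln w(A,B)\right]
=I(X;Y)-I(A;B).\qquad\blacksquare
$$

### A.2. Proof of Theorem 2

**Lower bound.** It suffices to show that $I(X;Y)\le\ell(q)+I(A;B)$ for every admissible $q$ of finite loss. For such a $q$, the density $p(y\mid x)$ exists and $q(Y\mid X)>0$ almost surely. The normalizer of $q$ depends only on $e(x)$, so we absorb it into $\psi_2$.

Put $h(y)=\psi_1(y)/p(y)$ where $p(y)>0$, and let $m(b)=\mathbb E[h(Y)\mid B=b]$. For $a=e(x)$,

$$
\int m(b)\,\psi_2(a,b)\,P_B(db)=\mathbb E\big[h(Y)\,\psi_2(a,B)\big]=\int_{p(y)>0}q(y\mid x)\,\nu(dy)\le1. \tag{5}
$$

Thus $m\psi_2$ is finite $P_A\otimes P_B$-almost everywhere, and hence $P_{AB}$-almost everywhere. Since $h(Y)$ and $\psi_2(A,B)$ are almost surely positive, we have $0<m(B)<\infty$ almost surely. Define

$$
\alpha=\frac{h(Y)}{m(B)},\qquad \beta=\frac{m(B)\,\psi_2(A,B)}{w(A,B)}.
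$$

Conditioning on $B$ gives $\mathbb E\alpha=1$. By (1) and (5),

$$
\mathbb E\beta=\int_{w>0}m\,\psi_2\;d(P_A\otimes P_B)\le1.
$$

Since $q(Y\mid X)=p(Y)\,w(A,B)\,\alpha\beta$ and $\ln s\le s-1$,

$$
\ln\frac{p(Y\mid X)}{p(Y)}\le\ln\frac{p(Y\mid X)}{q(Y\mid X)}+\ln w(A,B)+(\alpha-1)+(\beta-1). \tag{6}
$$

Every term on the right is integrable. Taking expectations gives $I(X;Y)\le\ell(q)+I(A;B)$.

**Uniqueness.** Suppose $\ell(q)$ equals the gap and is finite. Then (6) is an equality almost surely, which forces $\alpha=\beta=1$ almost surely.

From $\alpha=1$ we get $\psi_1(y)=p(y)\,m(f(y))$ for $P_Y$-almost every $y$. From $\beta=1$ we get $m\psi_2=w$ at $P_A\otimes P_B$-almost every point of $\{w>0\}$. Together these give $q=q^*$ at $P_X\otimes\nu$-almost every point of $\{q^*>0\}$. Both densities have total mass one, so $q$ vanishes almost everywhere outside that set. $\blacksquare$

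### A.3. Proof of Proposition 3

We use the total variation distance $D_{\rm TV}(P,Q)=\sup_S|P(S)-Q(S)|$. It is jointly convex and does not increase when the same Markov kernel is applied to both laws. It also satisfies Pinsker's inequality, $D_{\rm TV}\le\sqrt{D_{\rm KL}/2}$.

Fix $U$, and write $F_t=F(\cdot\mid\cdot,u_t)$, $r_t=\mathbb E\,k(x_t,u_t)$, and $d_t=D_{\rm TV}(\mu_t,\hat\mu_t)$. The laws $\mu_{t+1}$ and $\mu_tF_t$ are the averages of $E(\cdot\mid x_{t+1})$ and $(F\circ E)(\cdot\mid x_t,u_t)$ over the true trajectory. Convexity, Pinsker's inequality, and Jensen's inequality therefore give $D_{\rm TV}(\mu_{t+1},\mu_tF_t)\le\sqrt{r_t/2}$. Since $\hat\mu_{t+1}=\hat\mu_tF_t$,

$$
d_{t+1}\le D_{\rm TV}(\mu_{t+1},\mu_tF_t)+D_{\rm TV}(\mu_tF_t,\hat\mu_tF_t)\le\sqrt{r_t/2}+d_t.
$$

Using $d_0=0$, the Cauchy–Schwarz inequality, and $\sum_{j<T}j^2\le T^3/3$, we obtain

$$
|J_1(U)-J_2(U)|\le c_{\max}\sum_{t<T}d_t\le c_{\max}\sum_{t<T}(T-1-t)\sqrt{r_t/2}\le T^2c_{\max}\sqrt{R(U)/6}.
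$$

Finally, $J_2(U_2^*)\le J_2(U_1^*)$ implies

$$
J_1(U_2^*)-J_1(U_1^*)\le\big[J_1(U_2^*)-J_2(U_2^*)\big]+\big[J_2(U_1^*)-J_1(U_1^*)\big],
$$

and the preceding bound applies to each bracket. $\blacksquare$

### A.4. A Counterexample to Inequality (4)

Take $T=2$, $\mathcal X=\mathcal Z=\mathbb R$, and $\mathcal U=[0,1]$. Let $\bar c(z,u)=\Phi(z)$, the standard normal distribution function. This cost is bounded and Lipschitz, and $c_{\max}=\overline U=1$. For an integer $n\ge1$, let

$$
p(\cdot\mid x,u)=\mathcal N(u,1/n),\qquad E(\cdot\mid x)=\mathcal N(x,1),\qquad F(\cdot\mid z,u)=\mathcal N(u-2u^n,1).
$$

Then

$$
k(x,u)=\tfrac12\,\mathbb E(x'-u+2u^n)^2=\frac1{2n}+2u^{2n}.
$$

With uniform actions and any distribution of states, this gives

$$
R_C=\frac1{2n}+\frac2{2n+1}.
$$

For $G\sim\mathcal N(\theta,s^2)$ we have $\mathbb E\,\Phi(G)=\Phi(\theta/\sqrt{1+s^2})$. Up to a common additive constant from time $0$, the two objectives are therefore

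$$
J_1(U)=\Phi\!\left(\frac{u_0}{\sqrt{2+1/n}}\right),\qquad J_2(U)=\Phi\!\left(\frac{u_0-2u_0^n}{\sqrt2}\right).
$$

The first is minimized exactly when $u_0=0$. The second is minimized exactly when $u_0=1$, because $u-2u^n\ge-u>-1$ for $0\le u<1$.

The left side of (4) is thus at least $\Phi(1/\sqrt3)-\tfrac12>0$ for every $n$. Its right side is $8\sqrt{2R_C}$, which tends to $0$ as $n\to\infty$. Hence (4) fails for all large $n$. $\blacksquare$
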